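# Spare Tracks: The Exact Cost of Aligning Gaussian Mixtures Across Inputs

Claude

*Autonomous unpublished manuscript*

## Abstract

Conditional mixture models such as the Generalized Gaussian Mixture Process (GGMP) describe each component by a continuous function of the input, or *track*. This presumes that the mixtures at different inputs can be aligned. We ask how many tracks are needed when the target has at most $K$ components at every input, and these may cross, merge, split, appear and vanish. With input-dependent weights, a $d$-dimensional input space and $q$ free parameters per component, the worst-case number needed for arbitrarily accurate uniform approximation is exactly

$$K+\min\{d,\ (q-1)(K-\delta(K))\},$$

where $\delta(K)$ is the smallest digit sum of $K$ in a prime base. For example, scalar mixtures with varying means and variances can require 9, 10 and 13 tracks when $K=5,6,7$. When the number of distinct components is constant, the count can be derived from the recently determined Schwarz genus of configuration spaces. We prove that merging and vanishing cost no further track, for every $K$. The proof uses Carlsson's theorem on the Segal conjecture.

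## 1 Introduction

Gaussian mixtures with input-dependent parameters are a standard model for multimodal conditional densities. The GGMP of Tekriwal, Risser, Luo and Noack [1] fits a mixture at each input, aligns the components across inputs, and regresses each aligned component with a Gaussian process. A mixture density network [2] produces its tracks from a neural network. The authors of [1] treat components beyond the true number as redundant, and suggest global matching as a remedy for failures of greedy alignment.

In this paper, we ask whether surplus components can be necessary for alignment, and how many. Let $x$ range over the unit circle in $\mathbb C$, and place two components at $\pm\sqrt x$. One circuit exchanges them, so no matching gives two continuous tracks. A third track repairs this: it takes over the weight of a component while the track it relieves travels elsewhere with weight zero.

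Our contributions are the following.

- We determine the worst-case number of tracks for every number of components, input dimension and parameter dimension (Theorem 1). No separation or minimum weight is assumed.
- We construct an optimal alignment rule that stays continuous when components collide (Proposition 4). This is the main new step. Restricted to distinct points, it recovers the sharp upper bound for the Schwarz genus of configuration spaces [11, 12].
- We show that one track fewer forces a model to miss an entire component at some input (Proposition 5), and that the worst case occurs on boxes of large enough dimension.

## 2 Related Work

### 2.1 Conditional mixtures and set prediction

Universality theorems for conditional mixtures [1, 3, 4] let the number of components grow with the accuracy. Here the target already has finite order, and one number of tracks must serve every accuracy. The discontinuities caused by ordering a set are known in machine learning as the responsibility problem [5] and as an obstruction to canonicalization [6].

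### 2.2 Ordering the points of a configuration

Smale [7] related root finding to the Schwarz genus. For configurations of $K$ distinct points in $\mathbb R^q$, this is the least size of an open cover on whose members the points can be ordered continuously. Vassiliev [8] and Karasev [9] proved the lower bound $(q-1)(K-\delta(K))+1$. After partial results such as [10], two recent preprints proved it sharp, one for all $q\ge2$ [11] and one in the plane [12]. These are the closest results to ours. Martinez-Figueroa [13] related the index of a free action to a number of colours through Hom complexes, and our lower bound uses the same idea.

These results concern free actions, or pairwise distinct points. For mixtures this is a serious restriction. On a box, a family with a constant number of distinct components can always be aligned with no spare track, so the whole difficulty comes from inputs where that number changes.

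### 2.3 Topological methods

Combining subgroups of coprime index goes back, in equivariant obstruction theory, to Özaydin [18], and its use in a stable range underlies [11, 12]. Our descent argument is a standard form of Dress induction [19]. We also use the Fox–Neuwirth patterns described in [15] and the lifting method for cell-like maps [20]. Appendix A states the theorems we quote.

## 3 Approach

### 3.1 Track model and main result

Let $\{\varphi_\theta:\theta\in\mathbb R^q\}$ be nondegenerate Gaussian densities on $\mathbb R^p$, with $\theta\mapsto(\text{mean},\text{covariance})$ a homeomorphism onto its image. Thus $q=p$ for a fixed covariance, $q=2p$ for diagonal covariances, and $q=p(p+3)/2$ for full covariances.

Let $X$ be a compact metric space. A *$K$-family* on $X$ is a conditional density $p^*(\cdot\mid x)$ that is continuous in total variation and is, at each $x$, a mixture of at most $K$ of the $\varphi_\theta$. An *$M$-track model* is

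$$\hat p(\cdot\mid x)=\sum_{m=1}^M W_m(x)\,\varphi_{\vartheta_m(x)},$$

where $W:X\to\Delta^{M-1}$ and $\vartheta_m:X\to\mathbb R^q$ are continuous. We say that $M$ tracks *suffice* for $p^*$ if

$$\inf_{\hat p}\ \sup_{x\in X}D_{\rm TV}\big(p^*(\cdot\mid x),\hat p(\cdot\mid x)\big)=0 .$$

Let $\delta=\delta(K)$ be the minimum, over primes $\ell$, of the sum of the base-$\ell$ digits of $K$. Put

$$e=(q-1)(K-\delta).$$

**Theorem 1 (Exact number of tracks).** *Let $K,q\ge1$ and $d\ge0$. The least number of tracks that suffices for every $K$-family on every compact metric space of covering dimension at most $d$ is*

$$T(K,d,q)=K+\min\{d,e\}.$$

*The lower bound is attained by an equally weighted family on a finite polyhedron.*

Sections 3.2 and 3.3 give the upper bound, and Section 3.4 gives the lower bound. The supporting statements are proved in Appendix B.

### 3.2 From densities to unordered lists

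Let $\mathcal M_K$ be the set of probability measures on $\mathbb R^q$ with at most $K$ atoms. Give it the Wasserstein distance $\rho$ with cost $\min\{1,\|\theta-\theta'\|\}$, and write $\varphi_\nu=\int\varphi_\theta\,d\nu(\theta)$.

**Lemma 2 (Densities and mixing measures).** *Fix $N$. For $\nu_n,\nu\in\mathcal M_N$, we have $\rho(\nu_n,\nu)\to0$ if and only if $D_{\rm TV}(\varphi_{\nu_n},\varphi_\nu)\to0$.*

A $K$-family is therefore a continuous map $x\mapsto\nu_x\in\mathcal M_K$. By compactness of $X$, uniform approximation with $M$ tracks means the same in $\rho$ as in $D_{\rm TV}$.

Let $G$ be the symmetric group on $[K]=\{1,\dots,K\}$. The space of unordered lists of $K$ weighted components is

$$\mathcal U=\big(\Delta^{K-1}\times(\mathbb R^q)^K\big)/G.$$

Define $f:\mathcal U\to\mathcal M_K$ by $f[w,\theta]=\sum_i w_i\delta_{\theta_i}$, where $\delta_\theta$ denotes a point mass.

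**Lemma 3 (Continuous lists).** *If $X$ has finite dimension and $\nu:X\to\mathcal M_K$ is continuous, then for every $\epsilon>0$ there is a continuous $\omega:X\to\mathcal U$ with $\rho(f(\omega(x)),\nu_x)<\epsilon$ for all $x$.*

This deals with components that appear or vanish. It remains to assign the entries of a list, which may coincide, to labelled tracks.

### 3.3 Construction

#### 3.3.1 Sorting patterns and alignment rules

For $u\in\mathbb R^q\setminus\{0\}$, let $\operatorname{sgn}u=\pm a$, where $a$ indexes the first nonzero coordinate and $\pm$ is its sign. Put $\operatorname{sgn}0=0$. Order these symbols by

$$0<\pm q<\dots<\pm1,$$

with $+a$ and $-a$ incomparable.

The *pattern* of $\theta\in(\mathbb R^q)^K$ is the array $s_{ij}=\operatorname{sgn}(\theta_i-\theta_j)$. Patterns form a finite poset $P$ under the entrywise order. Its order complex $|P|$ consists of the probability vectors on $P$ supported on chains.

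A pattern $s$ determines the partition $\pi(s)$ of $[K]$ into groups of coincident points, and it orders these groups totally. If $s\le s'$, then $\pi(s')$ refines $\pi(s)$.

An *$M$-track alignment rule* on an invariant subcomplex of $|P|$ is a continuous map $\Lambda$ to nonnegative $K\times M$ matrices with unit row sums, such that:

1. $\Lambda$ is $G$-equivariant, where $G$ permutes rows.
2. If $s$ is the least pattern in the support of $z$, then rows of $\Lambda(z)$ in different blocks of $\pi(s)$ have disjoint supports.

The entry $\Lambda_{im}$ is the fraction of component $i$ carried by track $m$.

**Proposition 4 (Alignment through collisions).**

*(a) The $d$-skeleton of $|P|$ has a $(K+d)$-track alignment rule.*

*(b) The whole complex $|P|$ has a $(K+e)$-track alignment rule.*

A dimension count proves (a). It also proves (b) when $q=1$ or $K$ is a prime power.

For other $K$, one would like to split the components into at least $\delta$ groups, align each group, and combine all splittings by a transfer. At collisions the splittings merge, and the usual stable transfer is not defined for the resulting branched covering. Appendix B.3 instead factors the obstruction through low-dimensional quotients chosen compatibly for all collision types.

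#### 3.3.2 Tracks at a given input

We now deduce the upper bound in Theorem 1. Put $M=K+\min\{d,e\}$ and fix $\epsilon>0$. Take $\omega$ from Lemma 3 and $\Lambda$ from Proposition 4.

Call $t>0$ *good* for $\theta$ if no coordinate difference $|\theta_i^a-\theta_j^a|$ lies in $[t,2t]$. At least one of the scales $t_l=\epsilon4^{-l}$, $0\le l\le q\binom K2$, is good.

At a good scale, $|\theta_i^a-\theta_j^a|<t$ is an equivalence relation on $[K]$ for each $a$. Replacing each class of coordinates by its mean removes the differences below $t$ and preserves the signs of the others. Let $s_t(\theta)$ be the resulting pattern. It is locally constant on the open set where $t$ is good, and $s_t(\theta)\le s_{t'}(\theta)$ for good $t'<t$.

The sets $\{x:t_l\text{ is good for }\omega(x)\}$ form an open cover of $X$. Choose a subordinate partition of unity $(\psi_l)$ with at most $d+1$ nonzero terms at each point. For a representative $(w,\theta)$ of $\omega(x)$, the point

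$$z=\sum_l\psi_l(x)\,s_{t_l}(\theta)$$

lies in the $d$-skeleton of $|P|$. Define

$$W_m(x)=\sum_i w_i\Lambda_{im}(z),\qquad 
\vartheta_m(x)=\frac{\sum_i w_i\Lambda_{im}(z)\,\theta_i}{\max\{W_m(x),\epsilon\}} .$$

By equivariance these expressions do not depend on the representative, so they are continuous functions of $x$.

The points $\theta_i$ with $\Lambda_{im}(z)>0$ are within $\sqrt q\,\epsilon$ of one another. If $W_m(x)\ge\epsilon$, then $\vartheta_m(x)$ lies in their convex hull. The remaining tracks have total weight at most $M\epsilon$. The coupling $w_i\Lambda_{im}(z)$ therefore gives

$$\rho\Big(\nu_x,\sum_mW_m(x)\delta_{\vartheta_m(x)}\Big)\le(1+\sqrt q+M)\,\epsilon .$$

Hence $M$ tracks suffice.

### 3.4 Necessity of the spare tracks

**Proposition 5 (A missed component).** *Let $j=\min\{d,e\}$ and $r>0$. There is a $K$-family on a $j$-dimensional finite polyhedron, with all weights $1/K$, that has the following property. For any $M<K+j$ continuous tracks, there is an input at which some component has no track at distance less than $r$.*

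At that input the $\rho$-error is at least $\min\{1,r\}/K$, whatever the model's weights. With Lemma 2, this completes the proof of Theorem 1.

## 4 Examples

### 4.1 Common output models

The table gives $T(K,d,q)=q(K-\delta)+\delta$ for $d\ge e$.

| $K$ | 2 | 3 | 5 | 6 | 7 | 10 | 15 | 25 |
|---|---|---|---|---|---|---|---|---|
| $\delta(K)$ | 1 | 1 | 1 | 2 | 1 | 2 | 3 | 1 |
| Scalar output, fixed variance ($q=1$) | 2 | 3 | 5 | 6 | 7 | 10 | 15 | 25 |
| Scalar output, free variances ($q=2$) | 3 | 5 | 9 | 10 | 13 | 18 | 27 | 49 |
| Planar output, diagonal covariances ($q=4$) | 5 | 9 | 17 | 18 | 25 | 34 | 51 | 97 |

The row $q=2$ also applies to planar outputs with a fixed covariance.

When $\theta$ is the mean and the covariance is fixed, too few tracks give total variation error at least $1/K-o(1)$ as $r\to\infty$ in Proposition 5. To see this, compare the masses of the ball of radius $r/2$ about the missed mean.

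### 4.2 Inputs in a box

On $[0,1]^n$ with $n\ge2e+1$, the worst-case number is exactly $K+e$.

Indeed, embed the $e$-dimensional polyhedron $X$ of Proposition 5 in the box. Let $R$ retract a neighbourhood onto $X$, and let $\chi$ be a continuous cutoff supported in that neighbourhood and equal to one on $X$. At input $x$, multiply the atoms of $\nu_{R(x)}$ by $\chi(x)$. Outside the neighbourhood, use a point mass at the origin. This extends the extremal family to the box.

### 4.3 Effect of the weight parameterization

With weights shared across inputs, no finite number of tracks suffices for the equally weighted family $\pm\sqrt x$ on the circle. Some track has weight at least $1/M$. If it always stayed at distance less than one from a component, it would select a continuous square root. The $\rho$-error is therefore at least $1/M$ at some input.

## 5 Discussion and Conclusion

### 5.1 Selecting the number of tracks

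Counting components input by input gives the right model size for every family only when $q=1$, $K=1$ or $d=0$. Otherwise, components that are redundant at each single input can be necessary across inputs, and no better matching algorithm removes that need.

### 5.2 Limitations and future directions

Theorem 1 concerns worst-case uniform approximation. It applies to any classes of tracks and weights that are dense in the continuous ones. It does not analyse GGMP training or the linear-softmax weights used in [1].

The proof of Proposition 4(b) gives neither an efficient algorithm nor Lipschitz bounds. We also have not determined the exact count for boxes of dimension below $2e+1$, where Theorem 1 gives an upper bound.

### 5.3 Summary

Aligning $K$ components costs exactly $\min\{d,(q-1)(K-\delta(K))\}$ spare tracks in the worst case. Allowing the components to merge or vanish does not increase this number.

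## References

1. V. Tekriwal, M. D. Risser, H. Luo, M. M. Noack. GGMPs: Generalized Gaussian Mixture Processes. arXiv:2603.10442.
2. C. M. Bishop. Mixture density networks. Technical report, Aston University, 1994.
3. A. Norets. Approximation of conditional densities by smooth mixtures of regressions. arXiv:1010.0581.
4. H. D. Nguyen, T. Nguyen, F. Chamroukhi, G. McLachlan. Approximations of conditional probability density functions in Lebesgue spaces via mixture of experts models. arXiv:2012.02385.
5. Y. Zhang, J. Hare, A. Prügel-Bennett. FSPool: Learning set representations with featurewise sort pooling. ICLR, 2020.
6. N. Dym, H. Lawrence, J. W. Siegel. Equivariant frames and the impossibility of continuous canonicalization. ICML, 2024.
7. S. Smale. On the topology of algorithms, I. *J. Complexity* 3, 1987.
8. V. A. Vassiliev. Cohomology of braid groups and complexity of algorithms. *Funct. Anal. Appl.* 22, 1988.
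9. R. N. Karasev. The genus and the category of configuration spaces. arXiv:0905.0555.
10. G. Arone. A note on the homology of $\Sigma_n$, the Schwartz genus, and solving polynomial equations. arXiv:math/0505388.
11. *The Vassiliev–Karasev lower bound for the Schwarz genus of configuration spaces is sharp.* arXiv:2612.29248.
12. *The exact Schwarz genus and homological genus of the braid covering.* arXiv:2612.34510.
13. F. Martinez-Figueroa. Generalized Borsuk graphs. arXiv:2110.06453.
14. E. Babson, D. N. Kozlov. Complexes of graph homomorphisms. *Israel J. Math.* 152, 2006.
15. P. V. M. Blagojević, G. M. Ziegler. Convex equipartitions via equivariant obstruction theory. arXiv:1202.5504.
16. J. R. Klein, E. B. Williams. Homotopical intersection theory, I. arXiv:math/0512479.
17. G. Carlsson. Equivariant stable homotopy and Segal's Burnside ring conjecture. *Ann. of Math.* 120, 1984.
18. M. Özaydin. Equivariant maps for the symmetric group. Preprint, 1987.
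19. A. Mathew, N. Naumann, J. Noel. Derived induction and restriction theory. *Geom. Topol.* 23, 2019.
20. R. C. Lacher. Cell-like mappings, I. *Pacific J. Math.* 30, 1969.
21. S. J. Yakowitz, J. D. Spragins. On the identifiability of finite mixtures. *Ann. Math. Statist.* 39, 1968.

## Appendix A. Equivariant Topology: Background

A spectrum is *$m$-connective* if its homotopy groups vanish below degree $m$. We write $Y^{hJ}$ for homotopy fixed points, $F(\cdot,\cdot)$ for function spectra, $Q=\Omega^\infty\Sigma^\infty$, and $SC$ for the unreduced suspension of $C$, based at its south pole.

**(F1)** [14]. For $1\le k\le M$, let $\mathsf H(k,M)$ be the space of nonnegative $k\times M$ matrices with unit row sums and disjoint row supports. This is the Hom complex from the complete graph on $k$ vertices to that on $M$ vertices. It is a finite complex of dimension $M-k$, homotopy equivalent to a possibly empty wedge of $(M-k)$-spheres. Row permutations act freely.

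**(F2)** [15, Theorems 1.2 and 3.13, Corollary 4.3]. Let $q\ge2$, and let $n\ge2$ be a power of a prime $\ell$. The space of $n$ ordered distinct points in $\mathbb R^q$ contains a finite free $\mathfrak S_n$-complex $\mathcal F_n$ of dimension $(q-1)(n-1)$. Let $V_n$ be the sum of $q-1$ copies of the standard $(n-1)$-dimensional representation. The twisted Euler class of its bundle over $\mathcal F_n/\mathfrak S_n$ generates the top cohomology group, which is $\mathbb Z/\ell$. In particular, its reduction modulo $\ell$ is nonzero.

**(F3)** [16, proof of Lemma 3.5]. Let $C$ be $(c-1)$-connected with $c\ge2$. Let $C'$ be the space of paths from the south pole to the north pole in $Q(SC)$. The natural map $C\to C'$ is $(2c-1)$-connected.

**(F4)** [17]. For a finite group $J$, the stable cohomotopy of $BJ$ vanishes in positive degrees. Equivalently, $\mathbb S^{hJ}$ is $0$-connective when $J$ acts trivially on the sphere spectrum.

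## Appendix B. Proofs and Theoretical Results

### B.1 Proof of Lemma 2

The map $\theta\mapsto\varphi_\theta$ is bounded and continuous into $L^1$. Coupling $\nu_n$ optimally with $\nu$ gives the forward implication.

Conversely, suppose the densities converge. From any subsequence, extract a further one along which every weight converges and every pair (mean, covariance) either converges or leaves all bounded sets.

Components of the second kind tend vaguely to zero. Their weights tend to zero because $\varphi_\nu$ has mass one. Components with a singular limiting covariance also have limiting weight zero, because the limit has a density. The remaining components express $\varphi_\nu$ as a finite mixture of nondegenerate Gaussians. Such mixtures are identifiable [21], so $\nu_n\to\nu$ along the subsequence. ∎

### B.2 Proof of Lemma 3

**Step 1 (The fibres are contractible).** Let $\nu=\sum_{i=1}^k v_i\delta_{a_i}$, with distinct $a_i$ and positive $v_i$. In a list representing $\nu$, choose a heaviest entry at each $a_i$, and move all the weight at $a_i$ linearly onto it.

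Tied heaviest entries are identical, so this is well defined on unordered lists. It is continuous because each choice of entries is valid on a closed set of ordered lists.

We end with the entries $(v_i,a_i)$ and $K-k$ entries of weight zero. Moving the latter linearly to the origin contracts $f^{-1}(\nu)$.

**Step 2 (Local contraction).** We claim that for each $\epsilon>0$ there is $\eta\in(0,\epsilon]$ such that the inclusion $f^{-1}B(\nu,\eta)\to f^{-1}B(\nu,\epsilon)$ is null-homotopic.

Choose $r<\min\{1,\epsilon\}$ so that the closed $r$-balls about the $a_i$ are disjoint. Put

$$\chi_i(\theta)=(1-\|\theta-a_i\|/r)_+,\qquad m_i=\sum_jw_j\chi_i(\theta_j).$$

For small $\eta$, every $m_i$ is positive on $f^{-1}B(\nu,\eta)$. Move each $w_j$ linearly to $\sum_i v_iw_j\chi_i(\theta_j)/m_i$. The $i$-th ball now has mass $v_i$.

Next take a continuous $h:\mathbb R^q\to\mathbb R^q$ equal to $a_i$ on the $i$-th ball, and move each $\theta_j$ linearly to $h(\theta_j)$. Both homotopies stay over $B(\nu,\epsilon)$, and the second ends in $f^{-1}(\nu)$. Step 1 proves the claim.

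A finite subcover argument gives a single $\eta(\epsilon)$ for all measures in the compact set $\{\nu_x:x\in X\}$.

**Step 3 (Extension over a nerve).** Let $\dim X\le d$. Put $\epsilon_d=\epsilon/2$ and $\epsilon_{j-1}=\eta(\epsilon_j)/2$. Choose a finite open cover of multiplicity at most $d+1$ on whose members $\nu$ oscillates by less than $\epsilon_0/2$.

For each simplex $\alpha$ of the nerve, let $c_\alpha$ be a value of $\nu$ on one of its members. Send each vertex $\alpha$ into $f^{-1}(c_\alpha)$. Inductively, the boundary of a $j$-simplex $\alpha$ is mapped over

$$B(c_\alpha,\epsilon_{j-1}+\epsilon_0)\subset B(c_\alpha,\eta(\epsilon_j)).$$

Step 2 extends this to a map $\alpha\to f^{-1}B(c_\alpha,\epsilon_j)$. Composing with a partition-of-unity map from $X$ to the nerve gives $\omega$, with error below $\epsilon_d+\epsilon_0/2<\epsilon$. ∎

### B.3 Proof of Proposition 4

**Convention.** The letters $\sigma,\tau$ denote nonempty chains of distinct partitions of $[K]$. We write $\sigma=(\pi_0,\dots,\pi_j)$ from coarsest to finest, $|\sigma|$ for its $j$-simplex, and $k=k(\sigma)$ for the number of blocks of $\pi_0$.

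Let $L_\pi\subset G$ be the subgroup preserving every block of $\pi$. Put

$$L_\sigma=L_{\pi_j},\qquad G_\sigma=\operatorname{Stab}(\sigma)/L_\sigma,\qquad M_1=K+(q-1)(K-1).$$

**Step 1 (Chain lengths).** Let $\lambda$ be a partition of $[K]$ into $b$ blocks. Let $s|\lambda$ retain the entries of $s$ within blocks of $\lambda$. For $B\in\lambda$, let $n_a(s,B)$ count the classes of points of $B$ that agree in their first $a$ coordinates. Define

$$R_\lambda(s)=\#\pi(s)+\sum_{B\in\lambda}\sum_{a=1}^{q-1}\big(n_a(s,B)-1\big).$$

Every term is nondecreasing in $s$. Suppose $s\le s'$ and $R_\lambda(s)=R_\lambda(s')$. Then $\pi(s)=\pi(s')$, and all $q$ agreement relations on each $B$ coincide. Comparable symbols with the same index are equal, so $s|\lambda=s'|\lambda$.

Since $\#\pi(s)\le R_\lambda(s)\le K+(q-1)(K-b)$, on a chain whose least pattern has $k$ blocks the pair $(\pi(s),s|\lambda)$ takes at most

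$$K+(q-1)(K-b)-k+1\tag{1}$$

values. Taking $b=1$, the chain has dimension at most $M_1-k$.

**Step 2 (Carriers and the elementary cases).** Let $C(\sigma)$ consist of the nonnegative $K\times M$ matrices with unit row sums whose rows are equal within blocks of $\pi_j$ and have disjoint supports across blocks of $\pi_0$. Then $C(\tau)\subset C(\sigma)$ for $\tau\subset\sigma$, and $L_\sigma$ acts trivially on $C(\sigma)$.

Averaging rows within the blocks of $\pi_0$ gives a linear, $\operatorname{Stab}(\sigma)$-equivariant deformation retraction onto a copy of $\mathsf H(k,M)$. The group $L_{\pi_0}$ acts trivially on that copy. By (F1), $C(\sigma)$ is $(M-k-1)$-connected.

It suffices to find a $G$-map sending each simplex $\alpha$ of $|P|$ into $C(\sigma)$, where $\sigma$ is the chain of partitions occurring in $\alpha$.

A permutation stabilizing $\alpha$ fixes each of its patterns, and a pattern totally orders its blocks. Hence the stabilizer of $\alpha$ is $L_\sigma$, which acts trivially on both $\alpha$ and $C(\sigma)$. We can therefore extend over one orbit of simplices at a time whenever $\dim\alpha\le M-k$.

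This proves (a). By Step 1 it also proves (b) when $q=1$ or $\delta=1$, since then $K+e=M_1$. From now on, let $M=K+e$, $q\ge2$ and $\delta\ge2$.

**Step 3 (Section spaces).** A *source* $D$ consists of spaces $D^\sigma$, functorial maps $D^\sigma\to D^\tau$ for $\tau\subset\sigma$, and a compatible $G$-action $D^\sigma\to D^{g\sigma}$. We require $L_\sigma$ to act trivially and $D^\sigma$ to be a free $G_\sigma$-CW complex.

A *target* $Y$ has maps $Y(\tau)\to Y(\sigma)$ and a compatible $G$-action, with $L_\sigma$ acting trivially on $Y(\sigma)$. The carriers $C$ form a target.

Let $\operatorname{Sec}(D,Y)$ be the space of $G$-equivariant families of maps $|\sigma|\times D^\sigma\to Y(\sigma)$ whose restriction to each face is the composite

$$|\tau|\times D^\sigma\to|\tau|\times D^\tau\to Y(\tau)\to Y(\sigma).$$

Restricting to $\dim\sigma\le j$ gives a finite tower of fibrations. Its fibre at stage $j$ is a product, over orbits of $j$-dimensional $\sigma$, of spaces of $G_\sigma$-maps with prescribed values on $\partial|\sigma|\times D^\sigma$.

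We use two sources. The first has

$$Z^\sigma=\{(z_0,\dots,z_j)\},$$

where $z_i$ is a probability vector on patterns with partition $\pi_i$, and the union of the supports is a chain. Its structure maps drop coordinates. The stabilizer computation in Step 2 shows that $G_\sigma$ acts freely, and Step 1 gives

$$j+\dim Z^\sigma\le M_1-k.\tag{2}$$

The maps $(t,z)\mapsto\sum_it_iz_i$ glue the spaces $|\sigma|\times Z^\sigma$ into $|P|$. Thus we must show that $\operatorname{Sec}(Z,C)$ is nonempty.

For the second source, let $U^\sigma$ be the realization of the simplicial set $[n]\mapsto(L_\sigma\backslash G)^{n+1}$, with $g\cdot L_\sigma h=L_{g\sigma}gh$. This is a contractible free $G_\sigma$-complex.

For a target of spectra, replace its values functorially by $\Omega$-spectra and define $\Gamma Y=\operatorname{Sec}(U,Y)$ levelwise. The tower gives $\Gamma Y$ a natural finite filtration with layers

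$$\Omega^{\dim\sigma}\,Y(\sigma)^{hG_\sigma},\tag{3}$$

one for each orbit of chains.

**Step 4 (Low-dimensional quotients).** Let $I$ be the $G$-set of ordered partitions of $[K]$ into at least $\delta$ nonempty blocks.

For each prime $\ell$, the base-$\ell$ expansion of $K$ gives a member of $I$ whose block sizes are powers of $\ell$. Its orbit size is a multinomial coefficient, which is prime to $\ell$ by Legendre's formula. Hence $I$ carries an invariant integer-valued function with total sum one. Put

$$I_\sigma=\coprod_{\pi\in\sigma}I/L_\pi .$$

This is a $G_\sigma$-set, and $I_\tau\subset I_\sigma$ for $\tau\subset\sigma$. Pushing the invariant function forward to $I/L_{\pi_0}$ shows that

$$\text{the orbit sizes of $G_\sigma$ on $I_\sigma$ have greatest common divisor }1.\tag{4}$$

Let $A,A'$ be distinct blocks of a partition $\pi'$. Say that $\xi=(\pi,[\lambda])$ *sees* this pair if $\pi$ refines or equals $\pi'$, and some block of $\lambda$ meets both $A$ and $A'$. This does not depend on the representative $\lambda$, since $L_\pi$ preserves $A$ and $A'$. A tuple $\boldsymbol\xi\in I_\sigma^{n+1}$ sees a pair if all its entries do.

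For a pattern $s$, let $s[\boldsymbol\xi]$ be its restriction to the pairs of blocks of $\pi(s)$ seen by $\boldsymbol\xi$. Extend this operation linearly to probability vectors. Let $Z^\sigma_{\boldsymbol\xi}$ be the image of $Z^\sigma$ under $(z_i)\mapsto(z_i[\boldsymbol\xi])$. It is a finite union of products of simplices.

*Dimension.* If $\lambda$ represents the first entry of $\boldsymbol\xi$, then $s[\boldsymbol\xi]$ is determined by $(\pi(s),s|\lambda)$. Since $\lambda$ has at least $\delta$ blocks, (1) gives

$$j+\dim Z^\sigma_{\boldsymbol\xi}\le M-k.\tag{5}$$

*Isotropy.* Suppose that $g\in\operatorname{Stab}(\sigma)$ fixes $\boldsymbol\xi$ and a point of $Z^\sigma_{\boldsymbol\xi}$. We claim that

$$g\in L_{\pi_0}.\tag{6}$$

Let $A$ be a block of $\pi_0$, let $(\pi,[\lambda])$ be an entry of $\boldsymbol\xi$, and let $B\in\lambda$ meet $A$. For each $m$, there is $\gamma\in L_\pi\subset L_{\pi_0}$ with $g^m\lambda=\gamma\lambda$. Because $\lambda$ is ordered, $g^mB=\gamma B$. Thus $\gamma B$ meets $g^mA$, and so does $B$.

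It follows that $\boldsymbol\xi$ sees every pair in the $\langle g\rangle$-orbit of $A$. The support of $z_0[\boldsymbol\xi]$ is a chain preserved by $g$, so $g$ fixes each of its restricted patterns. Any one of them totally orders the orbit of $A$. Hence $gA=A$, proving (6).

*Naturality.* If every entry of $\boldsymbol\xi'$ occurs in $\boldsymbol\xi$, further restriction gives a map $Z^\sigma_{\boldsymbol\xi'}\to Z^\sigma_{\boldsymbol\xi}$. If $\tau\subset\sigma$ and $\boldsymbol\xi\in I_\tau^{n+1}$, dropping coordinates gives $Z^\sigma_{\boldsymbol\xi}\to Z^\tau_{\boldsymbol\xi}$. These maps commute with one another, with $G$, and with the projections from $Z$.

**Step 5 (The stable obstruction vanishes).** Define targets of spectra by

$$E(\sigma)=\Sigma^\infty SC(\sigma),\qquad E^Z(\sigma)=F(Z^\sigma_+,E(\sigma)),$$

$$\mathcal A_n(\sigma)=\bigvee_{\boldsymbol\xi\in I_\sigma^{n+1}}E(\sigma),\qquad 
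\mathcal B_n(\sigma)=\bigvee_{\boldsymbol\xi\in I_\sigma^{n+1}}F\big((Z^\sigma_{\boldsymbol\xi})_+,E(\sigma)\big).$$

Here $E(\sigma)$ is taken as an $\Omega$-spectrum with zeroth space $Q(SC(\sigma))$. The structure maps for $\tau\subset\sigma$ send each summand to the summand with the same index.

By naturality, deleting and repeating entries makes $\mathcal A_\bullet$ and $\mathcal B_\bullet$ simplicial targets, augmented to $E$ and $E^Z$. Inclusion of constant maps gives a commutative square

$$\begin{array}{ccc}
|\Gamma\mathcal A_\bullet|&\longrightarrow&|\Gamma\mathcal B_\bullet|\\
\downarrow&&\downarrow\\
\Gamma E&\longrightarrow&\Gamma E^Z,
\end{array}\tag{7}$$

where the bars denote homotopy colimits over $\Delta^{\rm op}$.

*The left map is an equivalence.* Homotopy colimits of spectra preserve fibre sequences. By (3), it is enough to show that

$$\big|\big((I_\sigma^{\bullet+1})_+\wedge Y\big)^{hG_\sigma}\big|\longrightarrow Y^{hG_\sigma}\tag{8}$$

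is an equivalence for every spectrum $Y$ with $G_\sigma$-action. This holds with $(I_\sigma)_+\wedge Y$ in place of $Y$, because the augmented simplicial object then has an extra degeneracy.

For an orbit $O\subset I_\sigma$, the diagonal and fold maps

$$Y\to\prod_OY\simeq\bigvee_OY\to Y$$

compose to multiplication by $\#O$ on underlying homotopy groups. By (4), an integer combination gives maps $Y\to(I_\sigma)_+\wedge Y\to Y$ whose composite is an equivalence. So $Y$ is a retract of $(I_\sigma)_+\wedge Y$, and (8) is an equivalence.

*The upper right corner is $1$-connective.* Finite wedges are products, so $\mathcal B_n(\sigma)$ is the spectrum of maps from the finite $G_\sigma$-complex $\coprod_{\boldsymbol\xi}Z^\sigma_{\boldsymbol\xi}$ to $E(\sigma)$.

Filter this complex by equivariant cells. The layer $\Omega^j\mathcal B_n(\sigma)^{hG_\sigma}$ is then built from finitely many spectra

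$$\Omega^{j+i}E(\sigma)^{hJ},$$

where $j+i\le M-k$ by (5) and $J\subset L_{\pi_0}/L_\sigma$ by (6).

By Step 2 and (F1), $E(\sigma)$ is $J$-equivalent to a finite wedge of $(M-k+1)$-spheres with trivial action. By (F4), $E(\sigma)^{hJ}$ is $(M-k+1)$-connective. Every layer is therefore $1$-connective. The same holds for each $\Gamma\mathcal B_n$, and hence for their homotopy colimit.

It follows from (7) that

$$\pi_0\Gamma E\to\pi_0\Gamma E^Z\quad\text{is zero}.\tag{9}$$

The north poles define a constant section in $\Gamma E$. Since $Z^\sigma$ is free, the projection $U^\sigma\times Z^\sigma\to Z^\sigma$ is a $G_\sigma$-homotopy equivalence. The towers of Step 3 thus give

$$\Omega^\infty\Gamma E^Z\simeq\operatorname{Sec}(U\times Z,QSC)\simeq\operatorname{Sec}(Z,QSC).$$

By (9), the south-pole and north-pole sections are joined by a path in the last space. This path is a point of $\operatorname{Sec}(Z,C')$, where $C'(\sigma)$ is the path space in (F3).

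**Step 6 (Return to the carriers).** Since $\delta\ge2$, we have $K\ge6$. The binary expansion gives $\delta\le\log_2(K+1)\le K/2$. For $c=M-k$, it follows that $c\ge e\ge(q-1)\delta\ge2$. By (2),

$$\dim(|\sigma|\times Z^\sigma)\le M_1-k=c+(q-1)(\delta-1)\le2c-1.$$

By (F3), the map $C(\sigma)\to C'(\sigma)$ is $(2c-1)$-connected.

We lift the section from Step 5, up to homotopy, by induction on $j$. Suppose it has been lifted over chains of dimension below $j$. Using the tower of fibrations, deform it to agree there with the image of the lift.

For one $j$-dimensional $\sigma$ in each orbit, the pair

$$(|\sigma|\times Z^\sigma,\ \partial|\sigma|\times Z^\sigma)$$

has only free $G_\sigma$-cells, of dimension at most $2c-1$. Its map to $C'(\sigma)$ therefore lifts equivariantly to $C(\sigma)$, up to homotopy relative to the boundary. Extend these lifts by $G$.

The induction produces a point of $\operatorname{Sec}(Z,C)$, and hence the required alignment rule. ∎

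### B.4 Proof of Proposition 5

If $j=0$, take a single input with $K$ components at mutual distances at least $2r$. Assume now that $j\ge1$.

**Step 1 (An input space with a nonzero obstruction).** Choose a prime $\ell$ attaining $\delta$, and write $K=n_1+\dots+n_\delta$ with each $n_i$ a power of $\ell$. Let

$$Y=\prod_i\mathcal F_{n_i},\qquad J=\prod_i\mathfrak S_{n_i},$$

where $\mathcal F_1$ is a point and $V_1=0$. Then $Y$ is a free $J$-complex of dimension $e$.

By (F2) and the Künneth theorem over $\mathbb F_\ell$, the rank-$e$ bundle associated with $\bigoplus_iV_{n_i}$ has nonzero Euler class on $Y/J$. Hence $Y$ has no $J$-map to a free $J$-complex of dimension below $e$, since the bundle would be pulled back from the quotient of that complex.

Likewise, the skeleton $Y^{(j)}$ has no $J$-map to a free complex $N$ of dimension below $j$. Indeed, the inclusion of $N$ into the join $N*J$ is null-homotopic, so such a map would extend to $Y^{(j+1)}\to N*J$. After $e-j$ extensions, $Y$ would map to a free complex of dimension below $e$.

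**Step 2 (The family).** Let $X=Y^{(j)}/J$. By compactness, we may scale the $\delta$ configurations and translate them apart so that the resulting points $a_1,\dots,a_K$ always have mutual distances at least $2r$. Put

$$\nu_x=\frac1K\sum_i\delta_{a_i}.$$

Suppose that, at every input, each component has a track at distance less than $r$. No track can serve two components, so $M\ge K$. Normalize the rows of

$$\big((r-\|\vartheta_m(x)-a_i\|)_+\big)_{i,m}.$$

This gives a $J$-map $Y^{(j)}\to\mathsf H(K,M)$. The target is free and has dimension $M-K$, so Step 1 forces $M\ge K+j$. ∎
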